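# Distributed Nash Equilibrium Seeking under Persistent Churn: The Worst-Case Exponent of Mass-Preserving Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an open network, gradient tracking keeps its conservation law if each departing agent hands its residual mass to its neighbors. This paper determines how that mechanism behaves when departures never stop, on connected networks with symmetric positive semidefinite weights. Let $\rho$ be the departure rate, $R$ the largest effective resistance between two agents, and $r$ the largest between two neighbors. On every network of $n$ agents with $\rho r\le1/50$, the worst-case forgetting time and the worst-case tracking error for gradients bounded by one both equal
$$\exp\big[(1+O(\sqrt{\rho r}))\,\rho R/4\big],$$
up to factors polynomial in $nR$. The worst case allows agents to be reassigned to nodes at membership changes; on a path of even order, local changes suffice.

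Two further results concern unconstrained, smooth, strongly monotone multi-coalition games of fixed decision dimension, in which each newcomer copies the estimate of some present agent. If $\rho r$ is small and $\rho R$ exceeds a constant multiple of $\log(nR)$, equilibrium seeking can diverge for every sufficiently small constant stepsize, even when all costs have the same minimizer. If each change involves at most two arrivals and two departures and the population varies by at most a factor of two, a dwell time of order $\kappa R$ gives linear convergence to an explicit neighborhood for small stepsizes, where $\kappa$ is the condition number.

## I. Introduction

Gradient tracking lets a group of agents recover the gradient of a sum of private costs through local communication [2]. It is a standard component of Nash equilibrium (NE) seeking in multi-coalition games, where agents cooperate inside coalitions and coalitions compete [3], [4]. Its correctness rests on a conservation law: in each coalition, the trackers and the local gradients have the same sum.

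A departure breaks this law. Makridis et al. [5] restore it by announcing the departure to the whole network and resetting all trackers. A cheaper repair is a local handoff, in which the departing agent gives its neighbors the difference between its tracker and its gradient. Handoffs have been used for averaging [6], [7], for multi-coalition games by Lei et al. [1], and for optimization over digraphs by Tao et al. [8].

The handoff is intended for frequent membership changes, but the known guarantees say little about that regime. The convergence theorems of [5], [6] require the membership to settle. The bounds of [1] become small as the interval between changes grows. The bounds of [8], and those for open ADMM in [9], allow persistent changes but assume bounds on the perturbations they cause. In [8], one assumed bound concerns the transferred mass, which the algorithm itself generates. The lower bounds of [10] concern information delay under random replacements and do not address this feedback. The remaining question is how much churn a mass-preserving tracker can absorb, and which property of the network decides this.

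Rewiring alone is harmless, since doubly stochastic averaging with weights bounded below converges in polynomial time on changing connected graphs [11]. Exponential slowdowns are known on a fixed vertex set when degrees fluctuate or stationary weights are very uneven [12]–[14]. In this paper every mixing matrix is symmetric, and the slowdown comes from the handoff. The contributions are as follows.

1. The forgetting time and the tracking error are bounded by a polynomial factor times $\exp[(1+2\rho r)\rho R/4]$ whenever $\rho r\le1/2$. No dwell time is required, and the graph may change in every round.

2. The exponent $\rho R/4$ is shown to be asymptotically attained on every individual network as $\rho r\to0$, provided that agents may be reassigned to nodes at membership changes. Constant gradients in $[-1,1]$ can therefore produce exponentially large tracking errors while the conservation law holds exactly.

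3. For the games of Section III, the dwell time needed for stable NE seeking with small stepsizes is related to $R$. Under Assumptions 1–3, order $\kappa R$ suffices. Every dwell time between $100r$ and a constant multiple of $R/\log(nR)$ admits divergence with $\kappa\le3$.

The upper bound uses a logarithmic potential in the spirit of Nash [15]. The stability proof uses a Nash inequality, as in [15], [16], and a small-gain argument, as in [2].

Section II gives preliminaries, Section III the model and Section IV the algorithm. Section V states the results, Section VI gives examples and Section VII concludes. The theorems are proved in the Appendix.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\mathbf 1$ the all-ones vector and $e_v$ a coordinate vector. For a vector $x$, let $\operatorname{osc}x=\max x-\min x$, and let $x_\perp$ be $x$ with its mean subtracted. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

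Let $\operatorname{top}_k x$ be the sum of the $k$ largest entries of $x$. Rado's theorem [18] states that if $x$ and $w$ have equal sums and $\operatorname{top}_kx\le\operatorname{top}_kw$ for all $k$, then $x$ is a convex combination of permutations of $w$.

### B. Effective Resistance

A *mixing matrix* is a symmetric, stochastic, positive semidefinite matrix $P$ with a connected graph. The weights of [1] are of this type. Put $L=I-P$, with pseudoinverse $L^+$, and define
$$R_{uv}=(e_u-e_v)^\top L^+(e_u-e_v),\qquad R=\max_{u,v}R_{uv},\qquad r=\max_{P_{uv}>0}R_{uv}.$$
The relaxation time $\Theta$ is the inverse of the smallest positive eigenvalue of $L$. For a single node, set $r=R=2$ and $\Theta=1$.

The following facts are standard [17]. On $n$ nodes, $0\preceq L\preceq I$ and $\sum_{u<v}R_{uv}=n\operatorname{tr}L^+$ give
$$2\le r\le R\le2\Theta\le nR. \tag{1}$$
For every $x$,
$$\|x\|^2-\|Px\|^2\ge x^\top Lx\ge(\operatorname{osc}x)^2/R,\qquad \|Px_\perp\|\le e^{-1/\Theta}\|x_\perp\|. \tag{2}$$
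The voltage $V=L^+(e_a-e_b)$ is largest at $a$ and smallest at $b$, and $V_a-V_b=R_{ab}$. This maximum principle and the symmetry of $L^+$ give
$$|V_x-V_y|\le R_{xy}\le r\quad\text{whenever }P_{xy}>0. \tag{3}$$

## III. Problem Formulation

### A. Open Multi-Coalition Game Model

There are $N$ coalitions. In round $t$, coalition $i$ has a nonempty set of members $\mathcal V_i^t$. Write $\mathcal V^t=\bigcup_i\mathcal V_i^t$ and $n_t=|\mathcal V^t|$. A *switch* is a change of membership between two rounds. Each entering agent is new, and each departing agent has a neighbor in its coalition who stays.

Coalition $i$ chooses $x_i\in\mathbb R^{d_i}$ to minimize $\sum_{v\in\mathcal V_i^t}f_v(x)$, where $x=(x_1,\dots,x_N)$. The differentiable cost $f_v$ is fixed while $v$ is present. For $v\in\mathcal V_i^t$, let $g_v(x)$ equal $\nabla_{x_i}f_v(x)$ in block $i$ and zero elsewhere. Put
$$F_t(x)=\frac1{n_t}\sum_{v\in\mathcal V^t}g_v(x).$$
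If $F_t$ is continuous and strongly monotone, its zero $x^*(t)$ is the unique NE.

**Remark 1.** As in [4], decisions here belong to coalitions. In [1], each agent owns a constrained coordinate, and coalitions may also enter and leave. Theorems 1 and 2 concern the tracker alone and apply to each tracked coordinate in either model. Theorems 3 and 4 concern the present model.

### B. Communication Mechanism

Decision estimates travel over an inter-coalition network with mixing matrix $W(t)$ on $\mathcal V^t$. Gradient information travels inside coalition $i$ with mixing matrix $P_i(t)$. Let $P(t)$ be block diagonal with blocks $P_i(t)$.

A *schedule* specifies the memberships, the mixing matrices and the exchanges made at switches. It has *departure rate* $\rho$ if any $T$ consecutive rounds contain at most $\rho T+n$ departures, where $n$ bounds the population. It has *dwell time* $\tau$ if its switches are at least $\tau$ rounds apart.

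A schedule *runs on* a given mixing matrix if each of its intra-coalition matrices is a relabeling of that matrix. The shape of the network is then fixed, while agents may be reassigned to nodes. Rebuilding the network at a switch is also allowed in [1].

## IV. Distributed Algorithm

The algorithm has the three layers of [1]. Agent $v$ stores an estimate $y_v$ of $x$ and a residual mass $z_v$. Its local gradient is $q_v=g_v(y_v)$ and its tracker is $s_v=q_v+z_v$. These vectors form the rows of $y,z,q,s$.

**Initialization layer.** Every agent starts with $z_v=0$. A newcomer copies the estimate of some agent present just before the switch, not necessarily a neighbor. This is one instance of the arbitrary initialization allowed in [1].

**State update layer.** With stepsize $\eta>0$,
$$y(t+1)=B(t)\,[W(t)y(t)-\eta s(t)]. \tag{4}$$
The row-stochastic matrix $B(t)$ keeps the rows of the remaining agents and performs the copying.

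**Gradient estimation layer.**
$$z(t+1)=H(t)\,[P(t)s(t)-q(t)]. \tag{5}$$
If $v$ stays, then $H(t)e_v=e_v$. If $v$ leaves, then $H(t)e_v$ is a probability vector on its remaining coalition neighbors. The rule of [1] is the uniform split.

Without a switch, $B(t)=H(t)=I$, and (5) is the usual update $s(t+1)=P(t)s(t)+q(t+1)-q(t)$. The masses in each coalition always sum to zero, which is the conservation law of [1].

## V. Convergence Analysis

**Assumption 1.** There are at most $n$ agents at any time, and all $W(t)$ and $P_i(t)$ are mixing matrices. The symbols $R,r,\Theta$ denote the suprema of the corresponding quantities over the matrices in use, and they are finite.

**Assumption 2.** Each $g_v$ is $\beta$-Lipschitz and each $F_t$ is $\alpha$-strongly monotone. Moreover, $\|g_v(x^*(t))\|\le\sigma$ for $v\in\mathcal V^t\cup\mathcal V^{t+1}$. Write $\kappa=\beta/\alpha$.

**Assumption 3.** At each switch at most two agents leave and at most two enter, and $n_t\ge n/2$ for all $t$.

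We first study the tracker alone, for one coalition and one coordinate, with $q$ regarded as an input. Let
$$\Phi(t,k)=H(t-1)P(t-1)\cdots H(k)P(k).$$
The *forgetting time* $T_f$ is the least $T$ such that $\|\Phi(k+T,k)z\|_1\le\frac12\|z\|_1$ for all $k$ and all zero-sum $z$. The *error gain* $G$ is the supremum of $\|s(t)_\perp\|_\infty$ over all $t$ and all inputs with $|q_v(t)|\le1$. By conservation, $G$ is the largest distance between a tracker and the current average input.

**Theorem 1.** *Suppose Assumption 1 holds and the schedule has departure rate $\rho$, where $0<\rho\le1/(2r)$. Then*
$$T_f\le\frac{60n^2}{\rho}\exp\Big[(1+2\rho r)\frac{\rho R}{4}\Big],\qquad G\le2+2nT_f.$$

*Proof.* See the Appendix.

The next result shows that no network does better. For an integer $\tau$ with $100r\le\tau\le R$, put
$$\Lambda=\exp\Big[\Big(1-5\sqrt{r/\tau}\Big)\frac{R}{2\tau}\Big],\qquad m=\Big\lfloor\frac{\Lambda}{9n}\Big\rfloor. \tag{6}$$

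**Theorem 2.** *Let $P$ be any mixing matrix on $n$ nodes, let $100r\le\tau\le R$, and fix arbitrary handoff proportions for each node. There is a schedule running on $P$ that replaces two agents every $\tau$ rounds, changes the network only at those switches, and satisfies*
$$T_f>m\tau,\qquad G\ge\frac{m\tau}{2nR}-5.$$
*The second bound holds with inputs $q_v\in\{-1,0,1\}$ that are constant in time.*

*Proof.* See the Appendix.

The schedule removes agents at two nodes whose effective resistance is $R$. Each handoff pushes mass back toward these two nodes, against the diffusion. Positive and negative mass collect at opposite ends and meet only at an exponentially small rate.

**Corollary 1.** *Fix a mixing matrix on $n\ge2$ nodes, its handoff proportions, and $0<\rho\le1/(50r)$. Let $T^*$ and $G^*$ be the suprema of $T_f$ and $G$ over schedules of departure rate $\rho$ running on this matrix. Then both $\log T^*$ and $\log G^*$ equal*
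$$\big(1+O(\sqrt{\rho r})\big)\frac{\rho R}{4}+O(\log(nR)),$$
*with absolute implied constants.*

*Proof.* For the upper bounds, apply Theorem 1 with rate $\max\{\rho,1/(2R)\}$. For the lower bounds, note that $T^*,G^*\ge1$, and take $\tau=\lceil2/\rho\rceil$. If $\tau\le R$, apply Theorem 2. Otherwise $\rho R\le3$, and there is nothing to prove. ∎

In this range, the tracker therefore has a worst-case error polynomial in $nR$ exactly when $\rho R=O(\log(nR))$. A small stepsize does not compensate for the large error.

**Theorem 3.** *In the setting of Theorem 2, let $0<\chi\le1/2$ and suppose $\Lambda\ge Cn^5R^2/\chi$. Let $W$ be any mixing matrix on the same nodes that commutes with $P$, such as $P$ itself or a uniformly weighted complete graph.*

*There are a one-coalition game with scalar costs $f_v(x)=h_vx^2/2$, where $|h_v-1|\le\chi$, a periodic schedule on these two networks with dwell time $\tau$ satisfying Assumption 3, and a number $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$, the solution of (4)–(5) from $y(0)=\mathbf1$ diverges geometrically.*

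*Proof.* See the Appendix.

The equilibrium in Theorem 3 is always zero, and $\chi$ may be exponentially small. The next theorem gives stability on the other side of the resistance scale.

**Theorem 4.** *Suppose Assumptions 1–3 hold, the schedule has dwell time $\tau$, and*
$$\tau\ge C\kappa R,\qquad 0<\eta\le\frac{c}{\beta\Theta(\kappa+\Theta)}. \tag{7}$$
*Then*
$$\frac{\|y(t)-\mathbf1x^*(t)^\top\|}{\sqrt{n_t}}\le C_0e^{-c\eta\alpha t}+\frac{C\sigma}{\alpha}\left[\frac{R^2}{\tau^2}+(\eta\beta\Theta)^2+\frac1n\Big(1+\frac1{\eta\alpha\tau}\Big)\right],$$
*where $C_0$ depends only on the parameters and the initial state. The networks may change in every round. In particular, if $\sigma=0$, the convergence is exact and linear under persistent churn.*

*Proof.* See the Appendix.

**Remark 2.** Take $\chi=1/2$ in Theorem 3, so that $\kappa\le3$ and $\sigma=0$. For such games, and for all sufficiently small stepsizes, every schedule satisfying Assumption 3 with $\tau\ge CR$ gives convergence. Each $\tau$ with $100r\le\tau\le cR/\log(nR)$ admits divergence. The logarithmic gap between these ranges is not closed here, and the factor $\kappa$ in (7) is not claimed to be optimal.

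## VI. Examples

**Example 1 (local changes on a path).** Take a path with an even number $n$ of nodes and edge weights $\varepsilon\le1/4$. Then $r=1/\varepsilon$ and $R=(n-1)/\varepsilon$. Every $\tau$ rounds, let the two end agents leave and splice two newcomers into the middle edge. No other link changes. The Appendix shows that this schedule satisfies the bounds of Theorem 2. For $\varepsilon=1/4$ and $\tau=\lceil\sqrt n\rceil$, its forgetting time and error gain are $\exp[(2+o(1))\sqrt n]$. The same path without churn has relaxation time of order $n^2$.

**Example 2 (resistance and relaxation).** An analysis that waits for the network to mix between switches needs a dwell time of order at least $\Theta$. Table I compares this with Theorem 4 for constant weights and bounded $\kappa$.

*Table I. Orders of growth in $n$.*

| Networks | Relaxation time $\Theta$ | Sufficient dwell time $R$ |
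|---|---|---|
| Rings | $n^2$ | $n$ |
| Two-dimensional grids | $n$ | $\log n$ |
| Three-dimensional grids | $n^{2/3}$ | $1$ |

The initial coalitions in the simulation of [1] are five-agent rings with $\varepsilon=0.01$. There $R=120$, and the mean departure rate gives $\rho R<0.1$, far below the exponential regime.

## VII. Conclusion

Conservation of mass does not by itself make gradient tracking reliable under persistent churn. For symmetric positive semidefinite weights and small $\rho r$, the worst-case exponent of both the forgetting time and the tracking error is $\rho R/4$ on every network, when agents may be reassigned at switches. The same resistance governs the stability of the NE seeking algorithm studied here. This suggests choosing the links and weights of an open network to reduce its largest effective resistance. Directed networks, constrained decisions and the exact closed-loop threshold remain open.

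## Appendix

### Proof of Theorem 1

Define
$$\varphi(x)=|x|-\log(1+|x|),\qquad f(x)=\operatorname{sgn}(x)\log(1+|x|),\qquad \Psi(z)=\sum_v\varphi(z_v).$$
The function $\varphi$ is even, nonnegative and $1$-Lipschitz. Also $\varphi''=(f')^2$ and $f'=e^{-|f|}$.

*Step 1: handoffs.* When $v$ leaves, the term $\varphi(z_v)$ disappears, and the terms of the recipients grow by at most $|z_v|$ in total. So each departure raises $\Psi$ by at most $\log(1+|z_v|)$, also when several occur together. Arrivals do not change $\Psi$.

*Step 2: a scalar inequality.* Let $D(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)$ and $g=|f(x)-f(y)|$. For $x\ge y$, write $D$ as a double integral of $\varphi''$ and change variables through $f$:
$$D(x,y)=\iint_{f(y)\le u\le w\le f(x)}e^{|w|-|u|}\,du\,dw\ \ge\ g-1+e^{-g}.$$
Here we used $|w|-|u|\ge-(w-u)$. The case $x<y$ follows by symmetry. For $0\le\theta\le1$,
$$\sup_{g\ge0}\,(\theta g-g+1-e^{-g})=\theta+(1-\theta)\log(1-\theta)=\sum_{k\ge2}\frac{\theta^k}{k(k-1)}.$$
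Consequently,
$$D(x,y)\ge\theta|f(x)-f(y)|-\tfrac12\theta^2(1+\theta). \tag{8}$$

*Step 3: one mixing round.* Let $z'=Pz$. Since $P$ is doubly stochastic,
$$\Psi(z)-\Psi(z')=\sum_{i,j}P_{ij}D(z_j,z_i').$$
Let $z$ be largest at $a$ and smallest at $b$. Put
$$\delta=e_a-e_b,\quad V=L^+\delta,\quad \xi=(I+P)^{-1}\delta,\quad d_{ij}=V_j-V_i+\xi_i+\xi_j.$$
The identities $LV=(I+P)\xi=\delta$ and the symmetry of $P$ give
$$\sum_iP_{ij}d_{ij}=2\delta_j,\qquad \sum_jP_{ij}d_{ij}=0,\qquad \sum_{i,j}P_{ij}d_{ij}^2=2R_{ab}+2\xi^\top\delta\le2R+4.$$
By (3) and $\|\xi\|\le\sqrt2$, we have $|d_{ij}|\le r+3$ when $P_{ij}>0$. Hence $\theta_{ij}=\rho|d_{ij}|/2\le2\rho r\le1$. Applying (8) with these numbers yields
$$\Psi(z)-\Psi(z')\ge\frac\rho2\sum_{i,j}P_{ij}d_{ij}\big(f(z_j)-f(z_i')\big)-\rho K=\rho\,[f(z_a)-f(z_b)-K], \tag{9}$$
where $K=(1+2\rho r)\rho(R+2)/4$.

*Step 4: summation.* Let $M=3n^2e^{K+1}$, and scale a nonzero zero-sum vector so that $\|z\|_1=4M$. The $\ell_1$ norm does not increase under $\Phi$. Suppose it still exceeds $2M$ after $T$ rounds. Throughout those rounds,
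$$\max z\ge M/n,\qquad \min z\le-M/n,\qquad \|z\|_\infty\le2M.$$
Initially $\Psi\le4M$. Step 1 and (9) therefore give
$$0\le4M-\rho T\,[2\log(1+M/n)-K]+(\rho T+n)\log(1+2M).$$
Now
$$2\log(1+M/n)-K-\log(1+2M)\ge\log\frac{M}{3n^2}-K=1,$$
and $n\log(1+2M)\le n\sqrt{2M}\le M$. So $\rho T\le5M$, and $T_f\le5M/\rho+1$. Since $\rho\le1/4$, we have $K\le(1+2\rho r)\rho R/4+1/4$. This proves the first bound.

Finally, (5) reads $z(t+1)=HPz(t)-HLq(t)$. The forcing term has zero sum and $\ell_1$ norm at most $n$. Summing its responses gives $\|z(t)\|_1\le2nT_f$, and so $G\le2+2nT_f$. ∎

### Proof of Theorem 2

We may assume $m\ge1$. Choose two nodes with effective resistance $R$, and number all nodes in order of decreasing voltage, so that
$$LV=e_1-e_n,\qquad R=V_1\ge\dots\ge V_n=0.$$
Summing $LV$ over initial segments gives, for $1\le k<n$ and every node $x$,
$$\sum_{i\le k<j}P_{ij}(V_i-V_j)=1,\qquad \sum_yP_{xy}|V_x-V_y|\le2. \tag{10}$$
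The second relation follows from the first, applied to the two cuts next to $x$. Put
$$\epsilon=\sqrt{r/\tau}\le1/10,\qquad \mu=(1-5\epsilon)/\tau,\qquad Q=P^\tau.$$

*Step 1: flow across a cut.* We claim that, for $V_{k+1}\le v\le V_k$,
$$\sum_{x\le k<y}Q_{xy}\,\big|e^{\pm\mu V_x}-e^{\pm\mu V_y}\big|\le e^{\pm\mu v}. \tag{11}$$
Replacing $V$ by $R-V$ and reversing the order exchanges the signs, so we treat the plus sign.

Let $\lambda=(2r\tau)^{-1/2}$ and $\psi_x=\cosh(\lambda(R-V_x))$. For $|d|\le1/2$,
$$\cosh(u+d)\le\cosh u+d\sinh u+d^2\cosh u.$$
Apply this with $u=\lambda(R-V_x)$ and $d=\lambda(V_x-V_y)$, and average with weights $P_{xy}$. The linear term is $\lambda(LV)_x\sinh u\le0$, because $u=0$ at node $1$. By (3) and (10), the average of $d^2$ is at most $2\lambda^2r=1/\tau$. Thus $P\psi\le(1+1/\tau)\psi$. For $t\le\tau$, Markov's inequality gives
$$\sum_{y>k}(P^t)_{xy}\le\min\{1,e^{2-\lambda(V_x-v)}\}=\Pr\big[V_x\le v+(2+\zeta)/\lambda\big], \tag{12}$$
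where $\zeta$ is an exponential random variable of mean one.

Let $g=e^{\mu V}$ and $\nu=Pg-g$. Then $\nu_1\le0$, and Jensen's inequality gives $\nu_x\ge0$ for $x\ge2$. For real $u$, the set $\{x\ge2:V_x\le u\}$ is empty or a final segment. The sum of $\nu$ over it is the flow of $g$ across the corresponding cut. By (3) and (10), this is at most $\mu e^{\mu(u+r)}$.

The left side of (11) equals $\sum_{t<\tau}\sum_x\nu_x\sum_{y>k}(P^t)_{xy}$. Dropping $x=1$ and using (12), we bound it by
$$\tau\mu\,\mathbb E\,e^{\mu(v+r+(2+\zeta)/\lambda)}=\tau\mu\,\frac{e^{\mu r+2\mu/\lambda}}{1-\mu/\lambda}\,e^{\mu v}\le e^{\mu v}.$$
The last step uses $\mu r\le\epsilon^2$, $\mu/\lambda\le\sqrt2\epsilon$ and $3\sqrt2\epsilon+\epsilon^2\le5\epsilon$. This proves (11).

*Step 2: a mass profile.* Let $\widetilde V$ be $V$ clipped to $[r,R-r]$. Define
$$p^\pm(v)=\frac{e^{\pm\mu v}}{\sum_xe^{\pm\mu\widetilde V_x}},\qquad z^*_x=p^+(\widetilde V_x)-p^-(\widetilde V_x),\qquad A_k=\sum_{x\le k}z_x^*.$$
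The vector $z^*$ is nonincreasing and has zero sum. The number $\gamma=\sqrt{p^+(v)p^-(v)}$ does not depend on $v$, and
$$\gamma\le e^{-\mu(R-2r)/2}\le1.02/\Lambda\le1/(2n).$$
Since $p^+(\widetilde V_1)\ge1/n$, we get $z_1^*\ge1/n-n\gamma^2\ge1/(2n)$. Likewise $z_n^*\le-1/(2n)$. By concavity, $A_k\ge1/(2n)$ for $0<k<n$.

Let
$$\ell_k=\sum_{x\le k}(z^*-Qz^*)_x=\sum_{x\le k<y}Q_{xy}(z_x^*-z_y^*).$$
Clipping only reduces the differences in (11). Hence, for $V_{k+1}\le v\le V_k$,
$$\ell_k\le p^+(v)+p^-(v)\le|p^+(v)-p^-(v)|+2\gamma. \tag{13}$$

*Step 3: the handoff restores the profile.* Let $H_0$ perform the handoffs from nodes $1$ and $n$, leaving zeros there for the newcomers. Put $w=H_0Qz^*$. Let $k_1$ count the nodes with $V_x\ge R-r$, and let $k_2$ count those with $V_x>r$. By (3), the neighbors of node $1$ have index at most $k_1$, and those of node $n$ have index above $k_2$.

For $k_1\le k\le k_2$, we show that $\operatorname{top}_kw\ge A_k-2\gamma$. There are three cases.

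- If $z^*_{k+1}\ge0$, then $k_1<k+1\le k_2$. The sum of $w$ over $\{2,\dots,k+1\}$ is $A_k+z_{k+1}^*-\ell_{k+1}$. Apply (13) to $\ell_{k+1}$ with $v=V_{k+1}$.
- If $z_k^*\le0$, then $k_1<k\le k_2$. The sum of $w$ over $\{1,\dots,k-1\}\cup\{n\}$ is $A_k+|z_k^*|-\ell_{k-1}$. Apply (13) to $\ell_{k-1}$ with $v=V_k$.
- If $z_k^*>0>z_{k+1}^*$, the sum of $w$ over $\{1,\dots,k\}$ is $A_k-\ell_k$. Apply (13) at the point where $p^+(v)=p^-(v)$.

Thus $\operatorname{top}_kw\ge(1-4n\gamma)A_k$ on $[k_1,k_2]$. This extends to all $k$, because $\operatorname{top}_kw$ is concave, $A_k$ is affine on $[0,k_1]$ and on $[k_2,n]$, and both vanish at $0$ and $n$. By Rado's theorem, there is a random permutation matrix $\Pi$ with
$$\mathbb E[\Pi H_0Q]\,z^*=(1-4n\gamma)z^*.$$

Use independent copies of $\Pi$ at successive switches, and put $T_0=m\tau$. Then $\mathbb E\,\Phi(T_0,0)z^*=(1-4n\gamma)^mz^*$, and $4n\gamma m<1/2$. Some realization therefore satisfies
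$$\|\Phi(T_0,0)z^*\|_1>\tfrac12\|z^*\|_1. \tag{14}$$
Fix that schedule. It has $T_f>T_0$.

*Step 4: constant inputs create a large error.* Let $u(T_0)$ be the sign vector of $\Phi(T_0,0)z^*$. Going backward in time, put $\hat u(t)=H(t)^\top u(t+1)$ and $u(t)=P(t)\hat u(t)$. All entries lie in $[-1,1]$.

The product $u(t)^\top\Phi(t,0)z^*$ is constant in $t$. It is at most $\frac12(\operatorname{osc}u(t))\|z^*\|_1$, so (14) gives $\operatorname{osc}\hat u(t)\ge\operatorname{osc}u(t)>1$. By (2),
$$\|\hat u(t)\|^2-\|u(t)\|^2\ge1/R.$$
Let $u_v^{\rm in}$ be the value of $u_v$ in the first round of agent $v$, and $u_v^{\rm out}$ the value of $\hat u_v$ in its last round. Let $\mathcal D_t$ be the set of agents that left before round $t$. A remaining agent has $\hat u_v(t)=u_v(t+1)$, so the last inequality telescopes to
$$\sum_{v\in\mathcal D_t}\big[(u_v^{\rm out})^2-(u_v^{\rm in})^2\big]\ge t/R-n.$$
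Hence $\sum_{v\in\mathcal D_t}|u_v^{\rm in}-u_v^{\rm out}|\ge(t/R-n)/2$.

For constant inputs, the recursion $s(t+1)=HPs(t)+q(t+1)-Hq(t)$ telescopes to
$$u(t)^\top s(t)=\sum_{v\in\mathcal D_t}(u_v^{\rm in}-u_v^{\rm out})q_v+\sum_{v\in\mathcal V^t}u_v^{\rm in}q_v.$$
Set $q_v=\operatorname{sgn}(u_v^{\rm in}-u_v^{\rm out})$ for $v\in\mathcal D_{T_0}\setminus\mathcal V^0$, and $q_v=0$ otherwise. Omitting $\mathcal V^0$ loses at most $2n$, and the last sum is at least $-n$. So $u(t)^\top s(t)\ge t/(2R)-7n/2$. The mean of $s(t)$ lies in $[-1,1]$, and therefore
$$\|s(t)_\perp\|_\infty\ge\frac{t}{2nR}-5\qquad(0\le t\le T_0). \tag{15}$$
This proves the theorem. ∎

*The schedule of Example 1.* On a path, a mixing round replaces the partial sums $a_k$ of a zero-sum vector by $a_k+\varepsilon(a_{k-1}-2a_k+a_{k+1})$. The local switch replaces $a_k$ by $a_{k+1}$, $a_k$ or $a_{k-1}$, according as $k<n/2$, $k=n/2$ or $k>n/2$. Both linear maps preserve order.

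The three alternatives are the three cases of Step 3. Those estimates also hold at $k=1$ and $k=n-1$, because clipping does not change $V_2$ or $V_{n-1}$. After $j$ periods, the partial sums are therefore at least $(1-4n\gamma)^jA_k$. Since $\|z^*\|_1=2A_{n/2}$, this gives (14), and Step 4 applies unchanged.

### Proof of Theorem 3

*Step 1: a periodic system.* Run the schedule of Theorem 2 for $T_0=m\tau$ rounds, then run $T_0$ rounds without switches, and repeat. Index vectors by nodes. Let $q^\circ$ be the inputs in (15), and put $h=\mathbf1+\varsigma\chi q^\circ$, with a sign $\varsigma$ chosen below. All agents present at the start or end of a period have $h_v=1$, so the construction can be repeated.

The hypothesis gives $m\ge Cn^4R^2/(18\chi)$. By (1), $n\le T_0$ and $e^{-(T_0-1)/\Theta}\le e^{-\sqrt{T_0}}$. For large $C$, the quiet half of a period therefore reduces any of the polynomial quantities below to at most one.

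Let $z^\circ$ be the periodic zero-sum solution of (5) with input $q^\circ$, and let $s^\circ=q^\circ+z^\circ$. It exists because the period map is a contraction, and
$$\|z^\circ(0)\|_1\le\sqrt n\,e^{-T_0/\Theta}\big(\|z^\circ(0)\|_1+nT_0\big).$$
So $\|z^\circ(0)\|_1\le1$, and $\|s^\circ(t)\|_\infty\le2+nT_0$ for all $t$. By (15),
$$\sum_{j=1}^m\|s^\circ(j\tau-1)_\perp\|\ge\sum_{j=1}^m\Big(\frac{j\tau}{2nR}-7\Big)\ge\frac{mT_0}{8nR}. \tag{16}$$

*Step 2: the leading eigenvalue.* Fix the copying choices, the same in each period. Let $M(\eta)$ be the period map of (4)–(5) on pairs $(y,z)$ with $z$ of zero sum. It is polynomial in $\eta$.

The matrix $M(0)$ is block triangular. Its $y$-block is stochastic and strictly contracts oscillations, and its $z$-block is a contraction. So $1$ is a simple eigenvalue, and all other eigenvalues lie strictly inside the unit circle. The right eigenvector is $(\mathbf1,\varsigma\chi z^\circ(0))$. The left eigenvector is $(\pi,0)$ for a probability vector $\pi$.

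The derivative of a simple eigenvalue is $M'(0)$ evaluated between its normalized left and right eigenvectors [19]. The leading eigenvalue is therefore
$$1-\eta\,\pi^\top w(2T_0)+O(\eta^2), \tag{17}$$
where $w(0)=0$ and $w(t+1)=B(t)[Ww(t)+\mathbf1+\varsigma\chi s^\circ(t)]$. It suffices to make every entry of $w(2T_0)$ negative.

*Step 3: the copying choices.* Let $\hat w_j$ be the value of the bracket just before switch $j$. Let both newcomers copy an agent at which $\hat w_j$ is smallest. This choice does not depend on $\eta$. Define
$$\mathcal N(x)=x_1+x_n-2\min x,\qquad \Delta_j=\mathcal N(\hat w_j),\qquad \Delta=\sum_{j=1}^m\Delta_j.$$
Each round adds at most $2$ to the mean of $w$, and switch $j$ subtracts $\Delta_j/n$. The quiet half gives
$$\|w(2T_0)_\perp\|\le e^{-(T_0-1)/\Theta}\big(\|w(T_0)\|+T_0\|s^\circ(T_0)\|\big)\le1.$$
Thus
$$\max w(2T_0)\le4T_0+1-\Delta/n. \tag{18}$$

To bound $\Delta$, define $\omega(0)=0$ and $\omega(t+1)=\Pi(t)[W\omega(t)+s^\circ(t)]$. Here $\Pi(t)$ is the reassignment of nodes, equal to $I$ between switches. Let $\hat\omega_j$ be the bracket before switch $j$, with $\hat\omega_0=0$. Then
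$$\hat\omega_j=W^\tau\omega((j-1)\tau)+\sum_{k=0}^{\tau-1}W^{\tau-1-k}P^k\,s^\circ((j-1)\tau).$$
The matrices $W$ and $P$ have a common orthonormal eigenbasis and nonnegative eigenvalues. In that basis, the matrix sum dominates its last term $P^{\tau-1}$. Therefore
$$\|(\hat\omega_j)_\perp\|+\|(\hat\omega_{j-1})_\perp\|\ge\|s^\circ(j\tau-1)_\perp\|.$$
Also $\mathcal N(x)+\mathcal N(-x)=2\operatorname{osc}x\ge2\|x_\perp\|/\sqrt n$. By (16), we can choose $\varsigma$ so that
$$\sum_j\mathcal N(\varsigma\chi\hat\omega_j)\ge\frac{\chi mT_0}{16n^{3/2}R}. \tag{19}$$

Up to a multiple of $\mathbf1$, the difference $w-\varsigma\chi\omega$ evolves by $\Pi(t)W$ and receives an impulse of $\ell_1$ norm $\Delta_j$ at switch $j$. By (2),
$$\sum_j\|(\hat w_j-\varsigma\chi\hat\omega_j)_\perp\|\le\Theta\Delta.$$
Since $|\mathcal N(x)-\mathcal N(x')|\le4\|(x-x')_\perp\|$, the left side of (19) is at most $5\Theta\Delta$. With $\Theta\le nR/2$, this gives
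$$\frac\Delta n\ge\frac{\chi mT_0}{40n^{7/2}R^2}>5T_0$$
for large $C$.

By (17) and (18), the leading eigenvalue exceeds one for all small $\eta>0$. The initial state $(\mathbf1,0)$ has a nonzero component in this mode at $\eta=0$, hence also for small $\eta$. The $y$-part of the mode is close to $\mathbf1$, so the estimates diverge geometrically. ∎

### Proof of Theorem 4

*Step 1: decay of the linear dynamics.* Put
$$K_0(t)=e^{-ct/\Theta},\qquad K_1(t)=\min\{1,\sqrt{R/(t+1)}\}\,e^{-ct/\Theta}.$$
We claim that, if $\tau\ge16R$, every zero-sum $z$ in one coalition satisfies
$$\|\Phi(k+t,k)z\|\lesssim K_0(t)\|z\|,\qquad \|\Phi(k+t,k)z\|\lesssim K_1(t)\|z\|_1. \tag{20}$$

Write $E=\|z\|^2$, and assume $E>0$. By (2), a mixing round raises $\log(1/E)$ by at least $1/\Theta$ and lowers $E$ by at least $\|z\|_\infty^2/R$. If $\|z\|_1\le1$, then $E\le\|z\|_\infty$, so the round also raises $1/E$ by at least $1/R$.

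A switch moves at most two entries, so $\|Hz\|^2\le\|z\|^2+8\|z\|_\infty^2$. Consider at least $\tau$ mixing rounds followed by a switch. Let $E_0,E_1,E_2$ be the energies at the start, before the switch and after it. Mixing does not increase $\|z\|_\infty$, so just before the switch $\|z\|_\infty^2\le R(E_0-E_1)/\tau$. Thus
$$E_2\le\min\{(E_0+E_1)/2,\ 9E_1\}.$$
With $\varrho=E_0/E_1\ge1$, this gives
$$E_0/E_2\ge\max\{2\varrho/(1+\varrho),\ \varrho/9\}\ge1+(\varrho-1)/19\ge\varrho^{1/19}.$$
Each such interval therefore keeps at least $1/19$ of its gains in both $1/E$ and $\log(1/E)$. The first switch costs at most a factor $9$ in $E$.

This proves the first bound in (20). It also shows that $E\lesssim\min\{1,R/(t+1)\}$ after $t$ rounds when $\|z\|_1\le1$. Using this estimate on the first half of the time interval and the first bound on the second half proves the second bound.

The argument uses only that each switch matrix is column stochastic and fixes all but at most two coordinate vectors. It therefore also applies, in reversed time, to the transposes of the transition matrices of (4).

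*Step 2: error inequalities.* Let $\bar y$ be the mean estimate, and define
$$a=\|\bar y-x^*\|,\quad b=\frac{\|y-\mathbf1\bar y^\top\|}{\sqrt n},\quad b_\infty=\max_v\|y_v-\bar y\|,\quad p=\frac{\|s\|}{\sqrt n}.$$
Write $(K*x)(t)=\sum_{k<t}K(t-1-k)x(k)$, and let $\iota(k)$ indicate a switch after round $k$. Expanding (4) and applying the transposed form of (20) gives
$$b\lesssim K_0b(0)+\eta K_0*p,\qquad b_\infty\lesssim\sqrt n\,K_1b(0)+\eta\sqrt n\,K_1*p. \tag{21}$$
The second estimate uses the test vectors $e_v-\mathbf1/n_t$.

By conservation, the mean estimate before the copying step is $\bar y-\eta F_t(\bar y)$, up to an error of size $O(\eta\beta b)$. Since $\eta\le\alpha/\beta^2$, the map $x\mapsto x-\eta F_t(x)$ contracts by $1-\eta\alpha/2$. A switch moves the mean by $O((b_\infty+\eta\sqrt n\,p)/n)$. It moves the NE by at most $\|F_{t+1}(x^*(t))\|/\alpha\lesssim\sigma/(n\alpha)$. With $K_2(t)=(1-\eta\alpha/2)^t$, we obtain
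$$a\lesssim K_2a(0)+\eta\beta K_2*b+K_2*\Big[\iota\Big(\frac{b_\infty}n+\frac{\eta p}{\sqrt n}+\frac\sigma{n\alpha}\Big)\Big]. \tag{22}$$

Let $\bar s$ replace each row of $s$ by its coalition average. The coalition averages of $g_v(x^*)$ vanish, so conservation gives $\|\bar s\|/\sqrt n\le\beta(a+b)$. Moreover,
$$s(t+1)=HP(s-\bar s)(t)+\big[H\bar s(t)+q(t+1)-Hq(t)\big].$$
The bracket is the sum of three terms:

- a term that is constant on each coalition;
- the gradient increments of the remaining agents, of norm at most $\beta\sqrt n(b+\eta p)$;
- a term present only at switches, whose row norms sum to $O(\sigma+\beta(a+b_\infty+\eta\sqrt n\,p))$.

The third term consists of the rows $\bar s_v-q_v$ handed over by departing agents and the rows $q_v-\bar s_v$ of the newcomers. Subtracting coalition averages removes the first term. Applying the two bounds in (20) to the other two gives
$$p\lesssim\beta(a+b)+K_0p(0)+\beta K_0*(b+\eta p)+\frac1{\sqrt n}K_1*\big[\iota\big(\sigma+\beta(a+b_\infty+\eta\sqrt n\,p)\big)\big]. \tag{23}$$

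*Step 3: small gain.* The inequalities (21)–(23) are recursive in time and have nonnegative coefficients. The errors are therefore dominated by the solution of the corresponding equalities. That solution is the sum of a part forced by $\sigma$ and a part forced by the initial state.

The sums of $K_0$, $K_1$ and $K_2$ are $O(\Theta)$, $O(\sqrt{R\Theta})$ and $O(1/(\eta\alpha))$. Each kernel $K$ is nonincreasing and at most one, so its sum over times spaced at least $\tau$ apart is at most $1+\tau^{-1}\sum K$. Put
$$\vartheta=\frac{1+\sqrt{R\Theta}/\tau}{\sqrt n}\le\frac1{\sqrt n}+\frac R\tau,\qquad D_0=\frac\sigma{n\alpha}\Big(1+\frac1{\eta\alpha\tau}\Big).$$
For the part forced by $\sigma$, let stars denote maxima over a finite horizon. Using (1) and $\tau\ge R$, we get
$$b^*\lesssim\eta\Theta p^*,\qquad b_\infty^*\lesssim\eta\sqrt{nR\Theta}\,p^*,$$
$$a^*\lesssim\frac1\alpha\Big(\eta\beta\Theta+\frac R\tau\Big)p^*+D_0,\qquad p^*\lesssim\beta a^*+\vartheta\sigma+\eta\beta\Theta^2p^*.$$
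By (7), both $\eta\beta\Theta^2$ and $\kappa(\eta\beta\Theta+R/\tau)$ are as small as the absolute constants require. Absorbing these terms gives $p^*\lesssim\beta a^*+\vartheta\sigma$, and then
$$a^*+b^*\lesssim\frac\sigma\alpha\Big(\eta\beta\Theta+\frac R\tau\Big)\vartheta+D_0\lesssim\frac\sigma\alpha\Big[\frac{R^2}{\tau^2}+(\eta\beta\Theta)^2\Big]+D_0.$$

For the part forced by the initial state, multiply all sequences by $e^{c'\eta\alpha t}$, with $c'$ a small absolute constant. Since $\eta\alpha\le1/\Theta$, the weighted kernels obey the same sum estimates. The same absorption bounds the weighted maxima by a constant independent of the horizon. This part is therefore at most $C_0e^{-c'\eta\alpha t}$.

The error in the theorem is at most $a+\sqrt2\,b$, which completes the proof. ∎
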